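# Multi-Item Newsvendor Optimization under Min-Max Relative Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Zhang and Ye found the order that minimizes a newsvendor's worst-case ratio of expected cost to full-information cost, for one item with a given mean and either a given support or a given standard deviation. We treat any number of items. Each demand has a known mean and satisfies upper bounds on convex moments, such as any combination of bounds on its support, variance and mean absolute deviation. The dependence between demands is arbitrary.

Without capacity constraints, the optimal ratio $R^*$ is the root of one explicit scalar equation, and we give the unique optimal order. With one budget constraint, computing $R^*$ is NP-hard. There is nevertheless a fully polynomial approximation scheme for a fixed number of linear capacity constraints, bounded cost ratios, and support or variance information. For an arbitrary closed convex set of orders, one convex program gives a ratio of at most $(R^*)^2$. This is best possible at every level $r>1$: unless P = NP, no polynomial-time algorithm guarantees $r^2-\varepsilon$, for a fixed $\varepsilon>0$, on all instances with $R^*\le r$.

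## 1 Introduction

A newsvendor stocks $n$ items and chooses the order vector $q$ before seeing the demand vector $z$. Item $i$ has unit ordering cost $c_i$, holding cost $p_i$ and stock-out cost $t_i$, with $0<c_i<t_i$ and $p_i\ge0$. Limits on money or space confine $q$ to a nonempty closed convex set $Q$. If the demand distribution $f$ is known, the problem is

$$\min_{q\in Q}\ G_f(q)\equiv\sum_{i=1}^n\left[c_iq_i+t_iE_f(z_i-q_i)^++p_iE_f(q_i-z_i)^+\right].\tag{1}$$

Often only a few statistics of $f$ are available. Scarf [16] minimized the worst-case cost of one item given its mean and variance. Gallego and Moon [10] and Boonstra, van Eekelen and van Leeuwaarden [5] use that criterion for several items under a budget. Yue, Chen and Wang [18] and Perakis and Roels [15] instead minimize the absolute regret of one item.

Zhu, Zhang and Ye [19] measure regret by a ratio, the Relative Expected Value of Distribution (REVD). We write

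$$REVD_f(q)\equiv\frac{G_f(q)}{\min_{y\in Q}G_f(y)},\qquad R(q)\equiv\sup_f REVD_f(q),\qquad R^*\equiv\min_{q\in Q}R(q),$$

where $f$ ranges over the distributions consistent with the available information. Their Theorems 1 and 2 give $R^*$ and the optimal order for one uncapacitated item. The information is either the mean and support, $H(\mu,[A,B])$, or the mean and standard deviation, $H(\mu,\sigma)$. They describe the multi-item capacitated problem as work in progress, and we know of no published solution. It does not split into single-item problems, because a ratio of sums is not separable and because the informed benchmark $y$ can move capacity between items.

Regret with several decisions has been studied under other kinds of information. Vairaktarakis [17] and Lin and Ng [13] use intervals or scenarios for the demands themselves. Fiechtner and Blanchet [9] give hardness results and relaxations for absolute regret over Wasserstein balls. With linear costs that lie in intervals, the midpoint costs give a 2-approximation for absolute regret (Kasperski and Zieliński [12], Conde [6]), and [3, 20] give hardness results.

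We assume that the $i$-th marginal of $f$ lies in a set

$$H_i=\{f_i:\ Ez_i=\mu_i,\ \ E\varphi(z_i)\le0\ \text{ for all }\varphi\in\Phi_i\},$$

where $\mu_i>0$ and $\Phi_i$ is any family of convex functions $\mathbb R\to\mathbb R\cup\{+\infty\}$. We require $H_i$ to be nonempty and $E|z_i-\mu_i|$ to be bounded on it, and we call this *convex information*. It covers both models of [19] (see Lemma 1(c)). Since (1) involves only the marginals, the results are the same for independent and for arbitrarily dependent demands.

Statements about running time refer to *standard instances*, which have rational data and the following form.

- Each $H_i$ is given by $\mu_i$, a support $[A_i,B_i]$ with $A_i<\mu_i<B_i$, and an upper bound $\sigma_i>0$ on the standard deviation. Up to two of $A_i,B_i,\sigma_i$ may be infinite.
- $Q=\{q\ge0:Wq\le\mathbf 1\}$, where $W$ is a nonnegative $m\times n$ matrix with no zero column.

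Section 2 solves the uncapacitated problem exactly under convex information, which contains the problems of both theorems of [19]. Section 3 treats standard instances with few constraints. Section 4 proves the guarantee $(R^*)^2$ and the matching hardness result. Section 5 gives examples, and the proofs not given in the text are in the Appendix.

## 2 Min-Max REVD without capacity constraints

We begin with one item and drop its index. Put

$$u=t-c,\qquad o=p+c,\qquad s=u+o,\qquad \kappa=o/s.$$

For a distribution with mean $\mu$,

$$G_f(x)=c\mu+uE(z-x)^++oE(x-z)^+=c\mu+o(x-\mu)+sE(z-x)^+.$$

This function is convex, with slopes in $[-u,o]$. By Jensen's inequality it is at least the cost under the point mass at $\mu$,

$$L(x)\equiv c\mu+u(\mu-x)^++o(x-\mu)^+>0.$$

For $0<\pi<1$ and $w\ge0$, let $T(\pi,w)$ put mass $\pi$ at $\mu+w/\pi$ and mass $1-\pi$ at $\mu-w/(1-\pi)$. Its cost is piecewise linear and is minimized at one of the two atoms. Hence

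$$G_T(x)=\max\{L(x),\ c\mu+sw-s(\pi-\kappa)(x-\mu)\},\qquad \min_xG_T(x)=c\mu+sw\,\chi(\pi),\tag{2}$$

where $\chi(\pi)=\min\{\kappa/\pi,\ (1-\kappa)/(1-\pi)\}$. The information will enter only through

$$e(\pi)\equiv\sup\{w:\ T(\pi,w)\in H\}.$$

In a standard instance,

$$e(\pi)=\min\left\{\sigma\sqrt{\pi(1-\pi)},\ (B-\mu)\pi,\ (\mu-A)(1-\pi)\right\},$$

where terms with an infinite parameter are omitted. A bound $E|z-\mu|\le d$ adds the term $d/2$.

**Lemma 1.**

(a) $H$ contains the point mass at $\mu$, and $\{(\pi,w):T(\pi,w)\in H\}$ is convex. The function $e$ is bounded and concave, so it extends continuously to $[0,1]$.

(b) For all $f\in H$ and $x\in\mathbb R$, some $T=T(\pi,w)\in H$ has $G_T(x)=G_f(x)$ and $G_T\le G_f$ everywhere.

(c) Suppose an item is described by $\mu$, a finite $\sigma$, and a support with $A<\mu$ and $B=\infty$. Then $R$ is unchanged if its standard deviation is required to equal $\sigma$.

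Part (b) extends the two-point reductions of [18, 19].

Now let $Q=\mathbb R^n$. If the demands are nonnegative, taking $Q=\mathbb R^n_+$ gives the same answer, because each item's cost decreases on $(-\infty,0]$. Following the parametric approach to ratios [7], fix $r\ge1$. The marginals can be chosen separately, so

$$R(q)\le r\iff\sum_i\ \sup_{f_i\in H_i}\left[G_{f_i}(q_i)-r\min G_{f_i}\right]\le0.\tag{3}$$

Each supremum can be written in terms of

$$v(\pi,r)\equiv s\,e(\pi)\,\big(1-r\chi(\pi)\big)^+.$$

**Lemma 2.** For $r\ge1$,

$$\sup_{f\in H}\left[G_f(x)-r\min G_f\right]=M(x)-(r-1)c\mu,\qquad M(x)\equiv\max_{0\le\pi\le1}\{v(\pi,r)-s(\pi-\kappa)(x-\mu)\}.$$

The inequality $M(x)\le h$ says that the line through $(\kappa,h)$ with slope $s(x-\mu)$ lies above $v(\cdot,r)$. So $\min_xM(x)$ is the value at $\kappa$ of the least concave majorant of $v(\cdot,r)$. Since $v$ is continuous and nonnegative and $v(\kappa,r)=0$, this value is

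$$V(r)\equiv\max_{0\le a<\kappa<b\le1}\frac{(b-\kappa)\,v(a,r)+(\kappa-a)\,v(b,r)}{b-a}.\tag{4}$$

(If the majorant vanishes at $\kappa$, then $v\equiv0$ and every pair is a maximizer.) A line through $(\kappa,V(r))$ that lies above $v$ must touch $v$ at both points of a maximizing pair. This determines its slope, so $M$ has a unique minimizer.

By (3), some order has $R(q)\le r$ exactly when $\sum_iV_i(r)\le(r-1)\sum_ic_i\mu_i$. The left side is continuous, nonnegative and nonincreasing in $r$. The right side increases strictly from $0$ to $\infty$. At the crossing point, (3) forces each $q_i$ to minimize $M_i$. We have proved the following.

**Theorem 1.** Let $Q=\mathbb R^n$ and let every item have convex information. Then $R^*$ is the unique root $r\ge1$ of

$$\sum_{i=1}^nV_i(r)=(r-1)\sum_{i=1}^nc_i\mu_i .$$

The unique optimal order is

$$q_i^e=\mu_i+\frac{v_i(b_i,R^*)-v_i(a_i,R^*)}{s_i\,(b_i-a_i)},$$

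where $(a_i,b_i)$ is any maximizer in (4) for item $i$ at $r=R^*$.

The maximization in (4) has a simple shape. The function $e$ is an infimum of affine functions $\alpha+\beta\pi$ with $\alpha\ge0$, and each product $(\alpha+\beta\pi)(1-r\kappa/\pi)$ is concave. So $v$ is concave for $\pi\ge r\kappa$. By symmetry it is concave for $1-\pi\ge r(1-\kappa)$, and it vanishes elsewhere. Evaluating $M$ therefore takes only one-dimensional concave maximizations.

## 3 Min-Max REVD with few capacity constraints

With shared capacity the benchmark order $y$ no longer separates, so we keep it as a variable. Define

$$D_i(x,y)\equiv\sup_{f_i\in H_i}\left[G_{f_i}(x)-G_{f_i}(y)\right],$$

which is convex in $x$ and Lipschitz in both arguments. For vectors, put

$$D(q,y)=\sum_iD_i(q_i,y_i),\qquad L(y)=\sum_iL_i(y_i),\qquad L^*=\min_{y\in Q}L(y).$$

Under convex information, one distribution can make the gap $G_f(q)-G_f(y)$ almost as large as possible while making the benchmark cost $G_f(y)$ as small as possible. This removes the distributions from the ratio.

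**Lemma 3.** For one item,

$$D(x,y)=c\mu-L(y)+s\max_{0\le\pi\le1}\Big\{\min\big[e(\pi),\ (\mu-y)^++\pi(y-\mu)\big]-(\pi-\kappa)(x-\mu)\Big\}.\tag{5}$$

For $n$ items, any $Q$ and any $q\in Q$,

$$R(q)=1+\sup_{y\in Q}\frac{D(q,y)}{L(y)}.\tag{6}$$

For one item with a given mean and support, the denominator $L(y)$ already appears in Lemma 1 of [19].

Consider a standard instance, and let $\bar y_i=1/\max_jW_{ji}$ be the largest feasible order of item $i$. Charging the benchmark prices $\lambda$ for capacity separates the items again and gives the convex program

$$\begin{array}{ll}\min&\rho\\ \text{s.t.}&\displaystyle \mathbf 1^T\lambda+\sum_i\max_{0\le y\le\bar y_i}\left\{D_i(q_i,y)-\rho L_i(y)-(W^T\lambda)_i\,y\right\}\le0,\\ &q\in Q,\quad\lambda\ge0,\quad\rho\ge0.\end{array}\tag{7}$$

**Theorem 2.** The following hold for standard instances.

(a) Deciding whether $R^*\ge32/25$ is NP-hard, even when $m=1$, $c_i=p_i=1$, $t_i=6$ and $H_i=H(\mu_i,[0,2\mu_i])$.

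(b) Every feasible point of (7) has $R(q)\le1+\rho$. The optimal value of (7) is at most $R^*-1+\Delta/L^*$, where $\Delta$ is the sum of the $\min(m,n)$ largest of the numbers $s_i\max_\pi e_i(\pi)$.

(c) Let $m$ be fixed, $0<\varepsilon\le1$ and $\Gamma=\max_it_i/c_i$. An order $q\in Q$ with $R(q)\le(1+\varepsilon)R^*$ can be found in time polynomial in the input size and $\Gamma/\varepsilon$.

In part (b), $\max e_i\le\sigma_i/2$ and $L^*\ge\sum_ic_i\mu_i$. So the error is $O(m/n)$ whenever $\max_is_i\sigma_i/\min_ic_i\mu_i$ is bounded.

## 4 Min-Max REVD with general capacity constraints

Now let $Q$ be any nonempty closed convex set. We find a good order without evaluating $R$. For each item, average the highest and lowest possible values of the distribution function:

$$F_i^\circ(x)\equiv\frac12\Big[\sup_{H_i}P(z_i\le x)+\inf_{H_i}P(z_i\le x)\Big],\qquad G^\circ(q)\equiv\sum_i\int_{\mu_i}^{q_i}\big(s_iF_i^\circ(x)-u_i\big)\,dx.$$

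The function $F_i^\circ$ is nondecreasing and depends on neither the costs nor $Q$. The function $G^\circ$ is convex and has the slopes of the newsvendor cost under these benchmark distributions. In a standard instance, the Cantelli and Markov inequalities, which two-point distributions show to be sharp, give

$$F^\circ(x)=\begin{cases}\frac12\min\left\{\frac{\sigma^2}{\sigma^2+(x-\mu)^2},\ \frac{B-\mu}{B-x}\right\},&A\le x<\mu,\\[6pt] 1-\frac12\min\left\{\frac{\sigma^2}{\sigma^2+(x-\mu)^2},\ \frac{\mu-A}{x-A}\right\},&\mu\le x<B.\end{cases}\tag{8}$$

Here a fraction with an infinite parameter is read as $1$, and $F^\circ$ is $0$ below $A$ and $1$ from $B$ on.

The next lemma is a convex counterpart of the midpoint argument in [6, 12].

**Lemma 4.** For all $q,x\in\mathbb R^n$ and every subgradient $\gamma\in\partial G^\circ(q)$,

$$D(q,x)\le D(x,q)+2\gamma^T(q-x).$$

To bound $D(x,q)$ by means of (6), we also need to control $L(q)$. We therefore add a penalty and solve

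$$\min_{q\in Q}\ J(q)\equiv G^\circ(q)+\frac{\big((L(q)-L^*)^+\big)^2}{4L^*}.\tag{9}$$

The objective is convex and coercive, so it has a minimizer $q$. Write $L(q)=(1+\theta)L^*$ with $\theta\ge0$. By optimality, there are $\gamma\in\partial G^\circ(q)$ and $\zeta\in\partial L(q)$ such that

$$\left(\gamma+\tfrac\theta2\zeta\right)^T(x-q)\ge0\qquad\text{for all }x\in Q.\tag{10}$$

Let $x$ minimize $R$ over $Q$, and put $\rho=R^*-1$. Identity (6) gives $D(x,q)\le\rho L(q)$. The point mass at $\mu$ gives $L(x)\le(1+\rho)L^*$. Lemma 4, inequality (10) and the convexity of $L$ now yield

$$\begin{aligned}D(q,x)&\le\rho L(q)+\theta\,\big(L(x)-L(q)\big)\\&\le\big[\rho(1+\theta)+\theta(\rho-\theta)\big]L^*\\&=\big[\rho+\rho^2-(\rho-\theta)^2\big]L^*.\end{aligned}$$

Every admissible $f$ has $\min_QG_f\ge L^*$. Therefore

$$G_f(q)\le G_f(x)+D(q,x)\le\big[(1+\rho)+\rho+\rho^2\big]\min_QG_f=(1+\rho)^2\min_QG_f.$$

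This proves the first assertion below. The second is proved in Appendix 7.6.

**Theorem 3.** Let every item have convex information, and let $Q$ be nonempty, closed and convex. Every solution $q^\circ$ of (9) satisfies

$$R(q^\circ)\le(R^*)^2.$$

For a standard instance, an order $q\in Q$ with $R(q)\le(R^*)^2+\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

For example, if some order is always within 5% of the full-information cost, then $q^\circ$ is always within 10.25%, whatever the numbers of items and constraints. The next theorem shows that the square is the exact threshold for efficient algorithms.

**Theorem 4.** Fix $r>1$ and $\varepsilon>0$. Suppose a polynomial-time algorithm returns an order $q\in Q$ with $R(q)\le r^2-\varepsilon$ on every standard instance with $R^*\le r$. Then P = NP.

This remains true if every item has information $H(\mu_i,[0,2\mu_i])$, or if every item has information $H(\mu_i,\sigma_i)$ with $\sigma_i=\mu_i$. In both cases $\Gamma$ can be bounded by a constant depending only on $r$ and $\varepsilon$.

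In particular, unless P = NP, Theorem 2(c) does not extend to an unbounded number of constraints.

## 5 Numerical examples

### 5.1 One item

Take $c=p=1$ and $t=3$. Then $\kappa=1/2$, and in both cases below $v$ is symmetric, so $V(r)=\max_\pi v(\pi,r)$.

For $H(1,[0,2])$, Theorem 1 gives $(2-\sqrt{2r})^2=r-1$, so $R^*=11-4\sqrt6\approx1.202$. For $\mu=5$ and $\sigma=1$, it gives

$$\max_{1/2\le\pi\le1}\sqrt{\pi(1-\pi)}\,(4-2r/\pi)=5(r-1),$$

so $R^*\approx1.101$. Both values agree with those computed numerically in [19].

### 5.2 Several items

Take an item with $c=p=1$, $t=6$ and information $H(1,[0,2])$. For $7/6\le r\le7/2$, the best chord in (4) joins $a=0$ to $b=4r/(2r+7)$, and $V(r)=(7-2r)^2/(28r)$. We consider three instances.

1. The item is ordered alone. Then $R^*=7/\sqrt{24}$ and $q^\circ=\sqrt7/2$.
2. A second item has known demand and $c_2\mu_2=3$, and there is no capacity constraint. Then $R^*=7/6$ and $q_1^\circ=(\sqrt{37}-3)/2$.
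3. Two copies of the item share the budget $q_1+q_2\le2$. Then $R^*=32/25$, by Appendix 7.4.

| Instance | Optimal $q_1$ | $R^*$ | $q_1^\circ$ | $R(q^\circ)$ | $(R^*)^2$ |
|---|---|---|---|---|---|
| 1 | 1.214 | 1.429 | 1.323 | 1.646 | 2.042 |
| 2 | 1.333 | 1.167 | 1.541 | 1.271 | 1.361 |
| 3 | 1.000 | 1.280 | 1.000 | 1.280 | 1.638 |

The first two rows show that items interact even without a shared capacity. In Instance 2, the single-item order $1.214$ has ratio $1.196>R^*$ when $z_1$ is $0$ or $2$ with equal probability. So applying the single-item rule to each item is not optimal.

## 6 Conclusions and Future Work

Under convex information, the multi-item REVD model without capacities is solved by one scalar equation. For standard instances with bounded cost ratios, a fixed number of capacities allows any desired accuracy in polynomial time. With an unbounded number, the best polynomial-time guarantee is the square of the optimum unless P = NP.

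Our arguments do not cover joint information such as a covariance matrix. They also do not cover marginal information that averaging can destroy, such as unimodality or an exact variance on a bounded support. It would be interesting to know whether Theorem 3 has an analogue in these settings.

## References

[1] M. Agrawal and V. Arvind: *Quasi-linear truth-table reductions to p-selective sets*, Theoretical Computer Science 158, 1996.

[2] J.-P. Aubin and I. Ekeland: *Estimates of the duality gap in nonconvex optimization*, Mathematics of Operations Research 1, 1976.

[3] I. Averbakh and V. Lebedev: *On the complexity of minmax regret linear programming*, European Journal of Operational Research 160, 2005.

[4] R. Beigel, M. Kummer and F. Stephan: *Approximable sets*, Information and Computation 120, 1995.

[5] G. Boonstra, W. van Eekelen and J. van Leeuwaarden: *Robust knapsack ordering for a partially-informed newsvendor with budget constraint*, Operations Research Letters 58, 2025.

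[6] E. Conde: *A 2-approximation for minmax regret problems via a mid-point scenario optimal solution*, Operations Research Letters 38, 2010.

[7] W. Dinkelbach: *On nonlinear fractional programming*, Management Science 13, 1967.

[8] I. Dinur, V. Guruswami, S. Khot and O. Regev: *A new multilayered PCP and the hardness of hypergraph vertex cover*, SIAM Journal on Computing 34, 2005. Numbering refers to arXiv:cs/0304026.

[9] L.-B. Fiechtner and J. Blanchet: *Wasserstein distributionally robust regret optimization*, arXiv:2504.10796, 2025.

[10] G. Gallego and I. Moon: *The distribution free newsboy problem: review and extensions*, Journal of the Operational Research Society 44, 1993.

[11] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] A. Kasperski and P. Zieliński: *An approximation algorithm for interval data minmax regret combinatorial optimization problems*, Information Processing Letters 97, 2006.

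[13] J. Lin and T. S. Ng: *Robust multi-market newsvendor models with interval demand data*, European Journal of Operational Research 212, 2011.

[14] M. Ogihara: *Polynomial-time membership comparable sets*, SIAM Journal on Computing 24, 1995.

[15] G. Perakis and G. Roels: *Regret in the newsvendor model with partial information*, Operations Research 56, 2008.

[16] H. Scarf: *A min-max solution of an inventory problem*, in Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958.

[17] G. L. Vairaktarakis: *Robust multi-item newsboy models with a budget constraint*, International Journal of Production Economics 66, 2000.

[18] J. Yue, B. Chen and M.-C. Wang: *Expected value of distribution information for the newsvendor problem*, Operations Research 54, 2006.

[19] Z. Zhu, J. Zhang and Y. Ye: *Newsvendor optimization with limited distribution information*, report, 2006; Optimization Methods and Software 28, 2013. Numbering refers to the report.

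[20] *Inapproximability of minmax regret optimization problems with interval costs*, arXiv:2612.24935, 2026.

## 7 Appendix

We use the following consequence of the ellipsoid method [11, Chapter 4]. Suppose a convex function on $\mathbb R^n$ can be evaluated to within $\eta$ in time polynomial in the input size and $\log(1/\eta)$. Then it can be minimized to within $\eta$ over a given full-dimensional rational polytope in such time.

### 7.1 Proof of Lemma 1

(a) The point mass lies in $H$ by Jensen's inequality. The distribution $T(\pi,w)$ lies in $H$ exactly when

$$\pi\,\varphi\Big(\mu+\frac w\pi\Big)+(1-\pi)\,\varphi\Big(\mu-\frac w{1-\pi}\Big)\le0\qquad\text{for all }\varphi\in\Phi.$$

The left side is a sum of perspectives of convex functions, so it is convex in $(\pi,w)$. Hence the admissible pairs form a convex set and $e$ is concave. It is bounded because $E|z-\mu|=2w$ under $T(\pi,w)$.

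(b) Let $T$ be the law of $E[z\mid 1_{z>x}]$. It has mean $\mu$ and at most two atoms. Conditional Jensen gives $T\in H$ and $G_T\le G_f$. The cost of ordering $x$ is affine in $z$ on $\{z>x\}$ and on $\{z\le x\}$, so $G_T(x)=G_f(x)$.

Together with (2), this also shows that

$$L\le G_f\le L+s\max e\qquad\text{for all }f\in H.\tag{11}$$

(c) Let $f$ have variance $\nu<\sigma^2$, and fix a finite $A'\in[A,\mu)$. For $0<\lambda<1$, let $g$ be the two-point law with mean $\mu$, lower atom $A'$ and variance $\nu+(\sigma^2-\nu)/\lambda$. Then $(1-\lambda)f+\lambda g$ has variance exactly $\sigma^2$.

By (2), $0\le G_g-L\le s(\mu-A')$. So the cost of the mixture tends uniformly to $G_f$ as $\lambda\to0$. All costs are at least $c\mu>0$, so the ratios converge as well. ∎

### 7.2 Proof of Lemma 2

By Lemma 1(b), it suffices to take the supremum over the distributions $T(\pi,w)\in H$. By (2), the quantity $G_T(x)-r\min G_T+(r-1)c\mu$ equals

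$$\max\big\{L(x)-c\mu-rsw\chi(\pi),\ \ sw\,(1-r\chi(\pi))-s(\pi-\kappa)(x-\mu)\big\}.$$

Taking the supremum of the second term over $w$ and then over $\pi$ gives $M(x)$. The first term is at most

$$L(x)-c\mu=\max_{\pi\in\{0,1\}}\{-s(\pi-\kappa)(x-\mu)\}\le M(x).\qquad∎$$

### 7.3 Proof of Lemma 3

Fix $x$, $y$ and $f\in H$. Lemma 1(b) gives $T=T(\pi,w)\in H$ with

$$G_T(x)-G_T(y)\ge G_f(x)-G_f(y).$$

Put $\bar w=(\mu-y)^++\pi(y-\mu)\ge0$. By (2), $G_T(y)=L(y)+s(w-\bar w)^+$.

Replace $w$ by $\min(w,\bar w)$. The distribution stays in $H$ by Lemma 1(a). The cost at $y$ falls by exactly $s(w-\bar w)^+$ and becomes $L(y)$, while the cost at $x$ falls by at most that amount. So the supremum defining $D(x,y)$ may be restricted to two-point laws with $w\le\bar w$, all of which have $G_T(y)=L(y)$.

Substituting (2) gives (5). As in the previous proof, the term $L(x)$ is dominated by the values at $\pi\in\{0,1\}$.

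For $n$ items, let $S=\sup_{y\in Q}D(q,y)/L(y)$. Taking $y=q$ shows that $S\ge0$. For all $f$ and $y\in Q$,

$$G_f(q)-G_f(y)\le D(q,y)\le S\,L(y)\le S\,G_f(y),$$

so $R(q)\le1+S$. Conversely, given $y\in Q$, the marginals constructed above have $G_f(y)=L(y)$ and bring $G_f(q)-G_f(y)$ arbitrarily close to $D(q,y)$. This proves (6). ∎

### 7.4 Proof of Theorem 2

**(a)** We reduce from PARTITION, which asks whether given positive integers $\mu_i$ admit signs $\epsilon_i=\pm1$ with $\sum_i\epsilon_i\mu_i=0$. Let $S=\sum_i\mu_i$ and $Q=\{q\ge0:\sum_iq_i\le S\}$. With the stated costs,

$$G_{f_i}(x)=\mu_i+\tfrac72E|z_i-x|-\tfrac32(x-\mu_i).$$

First consider the order $q=\mu$. For $y\in Q$, write $y_i=\mu_i(1+\xi_i)$, so that $\sum_i\mu_i\xi_i\le0$. Here $e_i(\pi)=\mu_i\min(\pi,1-\pi)$, and (5) gives

$$D_i(\mu_i,y_i)+L_i(y_i)\le\mu_i\Big(1+\frac{7|\xi_i|}{1+|\xi_i|}\Big),\qquad L_i(y_i)=\mu_i\Big(1+\tfrac72|\xi_i|-\tfrac32\xi_i\Big).$$

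Subtracting $\frac{32}{25}L_i(y_i)$ from both sides of the inequality and summing,

$$D(\mu,y)-\tfrac7{25}L(y)\le-\frac7{25}\sum_i\mu_i\frac{(1-4|\xi_i|)^2}{1+|\xi_i|}+\frac{48}{25}\sum_i\mu_i\xi_i\le0.$$

So $R(\mu)\le32/25$. The middle expression vanishes only if every $\xi_i=\pm\frac14$ and $\sum_i\mu_i\xi_i=0$. If there is no partition, compactness of $Q$ therefore gives $R^*<32/25$.

Now suppose the signs $\epsilon_i$ give a partition. Under $f^\pm$, let $z_i$ equal $y_i^\pm\equiv\mu_i(1\pm\epsilon_i/4)$ with probability $\frac45$ and $\mu_i(1\mp\epsilon_i)$ with probability $\frac15$. Both distributions are admissible, $y^\pm\in Q$, and $G_{f^\pm}(y^\pm)=\frac{15}8S$.

Under their equal mixture, $z_i$ is symmetric about $\mu_i$, so $E|z_i-q_i|\ge E|z_i-\mu_i|=\frac25\mu_i$. Hence every $q\in Q$ has

$$\tfrac12\big[G_{f^+}(q)+G_{f^-}(q)\big]\ge\tfrac{12}5S,$$

and so $R(q)\ge\frac{12}5\cdot\frac8{15}=\frac{32}{25}$.

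**(b)** At a feasible point of (7), every $y\in Q$ satisfies

$$D(q,y)-\rho L(y)\le D(q,y)-\rho L(y)+\lambda^T(\mathbf 1-Wy)\le0.$$

So $R(q)\le1+\rho$ by (6).

For the bound on the value we use the duality-gap argument of Aubin and Ekeland [2]. Let $q$ minimize $R$, and put $\rho=R^*-1+\Delta/L^*$ and $\phi_i(y)=D_i(q_i,y)-\rho L_i(y)$. By (11) and the admissibility of the point mass,

$$0\le\phi_i(y)-\big[L_i(q_i)-(1+\rho)L_i(y)\big]\le s_i\max e_i.$$

The bracket is concave in $y$. So the least concave majorant $\hat\phi_i$ of $\phi_i$ on $[0,\bar y_i]$ satisfies $\hat\phi_i\le\phi_i+s_i\max e_i$.

The point $y=0$ satisfies $Wy<\mathbf 1$. By Lagrangian duality, some $\lambda\ge0$ therefore makes the left side of the constraint in (7) equal to $\max_{y\in Q}\sum_i\hat\phi_i(y_i)$.

At a maximizer, each $y_i$ lies in an interval, possibly a single point, on which $\hat\phi_i$ is affine and at whose ends $\hat\phi_i=\phi_i$. Restricting the coordinates to these intervals gives a linear program with the same value. At an optimal vertex $y$, at most $m$ coordinates are interior to their intervals. Hence the maximum is at most

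$$D(q,y)-\rho L(y)+\Delta\le-\frac{\Delta}{L^*}L(y)+\Delta\le0,$$

and $(q,\lambda,\rho)$ is feasible.

**(c)** We use the rounding and dynamic programming familiar from knapsack problems. Put $h=\lceil6\Gamma/\varepsilon\rceil$, $\eta=1/h$ and $K=nh$. Define

$$Z_i=\{\mu_i((1+\eta)^l-1):\ l=0,1,\dots\}\cap[0,\bar y_i],$$

$$Y=\Big\{y\in\prod_iZ_i:\ \sum_i\lceil KW_{ji}y_i\rceil\le K\ \text{ for all }j\Big\}\subseteq Q.$$

Each $Z_i$ has polynomially many points, each of polynomial bit length.

Given $y\in Q$, round each $(1-\eta)y_i$ down to a point $y_i'\in Z_i$. Then $y'\in Y$, because

$$\sum_i\lceil KW_{ji}y_i'\rceil\le K(1-\eta)+n=K.$$

The next term of the sequence after $y_i'$ is $y_i'+\eta(y_i'+\mu_i)$, so $0\le y_i-y_i'\le\eta(2y_i+\mu_i)$. The slopes of $G_{f_i}$ are at least $-u_i$, and $G_{f_i}(y_i)\ge c_i\max(y_i,\mu_i)$. Hence

$$G_f(y')\le(1+3\eta\Gamma)\,G_f(y)\le(1+\varepsilon/2)\,G_f(y)\qquad\text{for every }f.$$

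Consider the convex function $\tilde R(q)=1+\max_{y\in Y}D(q,y)^+/L(y)$. By (6), $\tilde R\le R$ on $Q$. Also

$$G_f(q)\le G_f(y')+D(q,y')^+\le\tilde R(q)\,G_f(y'),$$

so $R\le(1+\varepsilon/2)\tilde R$ on $Q$. It therefore suffices to minimize $\tilde R$ to within $\varepsilon/4$.

To evaluate $\tilde R(q)$, use bisection on $\rho\ge0$ and compute

$$\max_{y\in Y}\sum_i\big[D_i(q_i,y_i)-\rho L_i(y_i)\big]$$

by dynamic programming. A state records the current item and the rounded use of each capacity, so there are $O(n(K+1)^m)$ states. By (5), each $D_i$ is a one-dimensional concave maximization and can be computed to any precision in polynomial time. An error in $D$ changes $\tilde R$ by at most that error divided by $L^*$. The ellipsoid method completes the proof. ∎

### 7.5 Proof of Lemma 4

It suffices to treat one item. The number $g_f=sP_f(z\le q)-u$ is a subgradient of $G_f$ at $q$, so $G_f(q)-G_f(x)\le g_f\cdot(q-x)$. Hence

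$$D(q,x)\le\sup_f\ g_f\cdot(q-x),\qquad -D(x,q)\le\inf_f\ g_f\cdot(q-x).$$

Adding these gives

$$D(q,x)-D(x,q)\le\Big(\sup_fg_f+\inf_fg_f\Big)(q-x)=2\big(sF^\circ(q)-u\big)(q-x).$$

Since $D$ is continuous, we may approach $q$ from either side. So the inequality also holds with $F^\circ(q-)$ or $F^\circ(q+)$ in place of $F^\circ(q)$. These two values give the endpoints of $\partial G^\circ(q)$, and the inequality is linear in $\gamma$. ∎

### 7.6 The running time in Theorem 3

The number $L^*$ is the value of a linear program. The function (8) is piecewise rational with rational breakpoints, and its integral consists of linear terms, logarithms and arctangents. So $J$ can be evaluated to any precision in polynomial time, and the ellipsoid method finds $\tilde q\in Q$ with $J(\tilde q)\le\min_QJ+\eta^2/2$.

For the analysis, let $q$ minimize $J(y)+\frac12\|y-\tilde q\|^2$ over $Q$. Comparing with $y=\tilde q$ gives $\|q-\tilde q\|\le\eta$. The optimality condition at $q$ gives (10) with right side $-\eta\operatorname{diam}Q$. The derivation in Section 4 then yields

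$$R(q)\le(R^*)^2+2\eta\operatorname{diam}(Q)/L^*.$$

The function $R$ is Lipschitz with constant $\|s\|/L^*$, where $s=(s_1,\dots,s_n)$. So $R(\tilde q)\le(R^*)^2+\varepsilon$ once $\eta\le\varepsilon L^*/(2\operatorname{diam}Q+\|s\|)$. Such an $\eta$ can be chosen with polynomial bit length. ∎

### 7.7 Proof of Theorem 4

We use two known results. A set of vertices in a hypergraph is *independent* if it contains no edge.

**Fact A** (Dinur, Guruswami, Khot and Regev [8, Lemmas 4.2 and 4.3]). For every $\delta>0$ there are an integer $k$ and a polynomial-time map from Boolean formulas to hypergraphs with the following properties. Edges have size at most $k$, and vertices have positive rational weights $\omega_v$ summing to $1$. If the formula is satisfiable, some independent set has weight at least $1-\delta$. Otherwise every independent set has weight at most $\delta$.

**Fact B** ([1, 4, 14]). Fix $N$. Suppose a polynomial-time algorithm, given any $N$ formulas, outputs a vector in $\{0,1\}^N$ different from their vector of satisfiability bits. Then P = NP.

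We build one block of items for each of $N$ formulas. When exactly one formula is satisfiable, a good order must give that block more than an average share of a common capacity.

**The instance.** Choose a rational $r_0\in(1,r)$ and an integer $N\ge2$ such that, with $\delta=1/N$,

$$r_0+\delta r_0^2\le r,\qquad(1-\delta)^4r_0^2>r^2-\varepsilon.$$

Put $\rho=r_0-1$. Apply Fact A to the $N$ formulas to get disjoint hypergraphs $(\mathcal V_j,\mathcal E_j)$. Let $\mu=(k+1)/\delta$. There is an item $0$ and an item for each vertex $v$, with

$$\mu_0=c_0=1,\qquad u_0=\rho,\qquad o_0=4r_0^3/\delta,$$

$$\mu_v=\mu,\qquad c_v=p_v=\frac{\delta^2\omega_v}{4\mu},\qquad u_v=\rho r_0\,\omega_v.$$

The ratios $t_i/c_i$ depend only on $r_0$, $\delta$ and $k$. Since $\sum_vc_v\mu=\delta/4$ and $o_v=2c_v$,

$$\sum_vL_v(x_v)\le\delta\quad\text{and}\quad\sum_vo_vx_v\le\delta\qquad\text{whenever all }x_v\in[\mu,2\mu].\tag{12}$$

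Define

$$\alpha_j(q)=\max_{v\in\mathcal V_j}(q_v-\mu-k)^+,\qquad\beta_j(q)=\max_{S\in\mathcal E_j}\Big(\frac1{|S|}\sum_{v\in S}q_v-\mu-k\Big)^+,$$

with $\beta_j=0$ if there are no edges, and let

$$Q=\Big\{q\ge0:\ \sum_j\alpha_j(q)\le1,\quad q_0+\sum_j\beta_j(q)\le1\Big\}.$$

Expanding the maxima gives linear inequalities with nonnegative coefficients and positive right sides. There are polynomially many because $N$ is constant. So the instance is standard.

Step 1 below is valid for any convex information. Step 2 uses only distributions supported on $[0,2\mu_i]$, whose variances are at most $\mu_i^2$. With Lemma 1(c), the proof therefore covers both kinds of information in the theorem.

In Steps 1 and 2, assume that formula $j$ is the only satisfiable one.

**Step 1: $R^*\le r$.** Let $\bar q_0=0$, let $\bar q_v=\mu+k+1$ on $\mathcal V_j$, and let $\bar q_v=\mu+k$ elsewhere. Then $\bar q\in Q$. Fix $y\in Q$. The bounds on the slopes give

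$$D_i(\bar q_i,y_i)\le o_i(\bar q_i-y_i)^++u_i(y_i-\bar q_i)^+.$$

Using (12) and the fact that $y_v\le\bar q_v$ on $\mathcal V_j$, we get

$$D(\bar q,y)\le\delta+\rho y_0+\rho r_0\sum_{l\ne j}\ \sum_{v\in\mathcal V_l}\omega_v(y_v-\mu-k)^+.$$

For $l\ne j$, the set $\{v\in\mathcal V_l:y_v-\mu-k>\beta_l(y)\}$ contains no edge, so its weight is at most $\delta$. The inner sum is therefore at most $\beta_l(y)+\delta\alpha_l(y)$. The constraints defining $Q$ give

$$D(\bar q,y)\le\rho y_0+\rho r_0(1-y_0)+\delta(1+\rho r_0)\le\rho\,\big[1+\rho(1-y_0)\big]+\delta r_0^2.$$

Item $0$ alone gives $L(y)\ge1+\rho(1-y_0)\ge1$. By (6), $R(\bar q)\le r_0+\delta r_0^2\le r$.

**Step 2: every $q\in Q$ with $\alpha_j(q)\le\delta$ has $R(q)>r^2-\varepsilon$.**

*Case 1: $q_0\ge\delta$.* Let $z_0$ be $0$ or $2$ with equal probability, and let every $z_v=\mu$. The feasible order with $y_0=0$ and all $y_v=\mu$ costs at most $r_0+\delta\le2r_0$. The order $q$ costs at least $o_0\delta/2=2r_0^3$. So $R(q)\ge r_0^2$.

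*Case 2: $q_0<\delta$.* Let $I\subseteq\mathcal V_j$ be independent with weight at least $1-\delta$. Put $y_0=1$, put $y_v=\mu+k+1=(1+\delta)\mu$ on $I$, and put $y_v=\mu$ at all other vertices. Every edge $S$ has a vertex outside $I$, so

$$\sum_{v\in S}(y_v-\mu-k)\le(k-1)-k<0.$$

Thus every $\beta_l(y)=0$, while $\sum_l\alpha_l(y)=1$. So $y\in Q$.

For $v\in I$, let $z_v=y_v$ with probability $1/(1+\delta)$ and $z_v=0$ otherwise. Let every other demand equal its mean. Then $G_f(y)=L(y)\le1+\delta$ by (12).

Under the order $q$, each item in $I$ is short by at least $1-\delta$ with probability at least $1-\delta$. Hence

$$G_f(q)\ge1+\rho(1-\delta)+\rho r_0(1-\delta)^3\ge(1-\delta)^3r_0^2,$$

where we used $1+\rho+\rho r_0=r_0^2$. So $R(q)\ge(1-\delta)^4r_0^2$.

**Step 3: excluding one vector.** Given any $N$ formulas, build the instance and run the supposed algorithm for its polynomial time bound. If it returns some $q\in Q$, choose an index $j$ with $\alpha_j(q)\le1/N$; one exists because $\sum_j\alpha_j(q)\le1$. Otherwise choose $j=1$. Output the $j$-th unit vector.

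Suppose this were the vector of satisfiability bits. By Step 1 we would have $R^*\le r$, so the algorithm would have returned $q\in Q$ with $R(q)\le r^2-\varepsilon$. Since $\alpha_j(q)\le\delta$, this contradicts Step 2. The output therefore always differs from the vector of satisfiability bits, and Fact B gives P = NP. ∎
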